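# Analysis of a capture-recapture estimator for respondent-driven samples with unknown degrees, and the exact limits of its accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Capture-recapture with respondent-driven sampling (RDS) is usually corrected for unequal catchability by using network degrees, which are known only from unreliable self-reports. We show that the degrees are not needed. Two RDS surveys recapture recruitment ties, and small stars of ties, as well as individuals. An explicit combination of the Lincoln-Petersen estimators for these objects estimates the population size. We prove this for branching recruitment without replacement, on configuration networks with hidden homophily.

We also prove matching lower bounds, valid for every estimator and for sample sizes up to $N^{1-\eta}$. In a population of size $N$ and mean degree $z$, the two sample sizes must satisfy $n_1n_2\gg Nz^2$. Above this threshold, with $c$ coupons and degrees at least $\delta$, the smallest possible worst-case relative error is a constant $\varepsilon(c,\delta)\sim 2\,c!/(4\delta)^c$, and our estimator attains it. For three coupons and degrees at least five it is exactly $1/314$.

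## 1 Introduction

Individuals who are easy to catch appear too often in the overlap of two samples, so the Lincoln-Petersen estimator understates the size of a heterogeneous population. If catchability is explained by an observed covariate, the bias can be removed by weighting [1, 11]. If it is not, Link [18] showed that capture histories do not in general identify the population size.

RDS [10] falls between these two cases. Participants pass coupons to their acquaintances, so catchability is roughly proportional to degree. Berchenko, White, Wejnert and Frost [3] analysed a degree-weighted Lincoln-Petersen estimator. They proved that it converges when the recapture probabilities are proportional to the recorded degrees, and they named misreporting as one of the main concerns about this assumption. Later work has confirmed the concern: reporting errors bias RDS estimates [20], and there is no agreed way to ask for the relevant degree [17].

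Most subsequent methods still rely on degrees. These include the successive sampling methods for one survey [8, 9] and for two [14], their recent refinements [7], and the network method of [5]. The estimators of [13, 15] count matches among the contacts of sampled individuals, and those of [2, 12] count collisions of random walks; they too use degrees. Other methods replace the reports by a parametric model, either for the reporting error [19] or for the heterogeneity in repeated coupon offers [23].

Here we ask what two RDS surveys reveal when nothing is known about the degree of any participant. An RDS survey records who recruited whom, which an ordinary capture list does not. A person of degree $d$ appears in both surveys with probability proportional to $d^2$. Given that she does, she has two recruitment partners in common between the surveys with probability of order $d^{-2}$. The two factors nearly cancel, so almost everyone is equally likely to be the centre of a recaptured two-step chain. To our knowledge this observation has not been used before.

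Section 2.1 describes the model and section 2.2 introduces the estimator. Section 2.3 states its convergence, which we derive from the recruitment process without assuming inclusion probabilities. Section 2.4 shows that neither its sample-size requirement nor its residual error can be improved. In section 3 we evaluate that error, in particular for the usual three-coupon design, and in section 4 we discuss the assumptions. The proofs are in the appendix. The lower bounds use the duality between best approximation and moment matching, as Wu and Yang [22] did for the support size of a distribution.

## 2 Theory

### 2.1 Setting and notations

**The network.** There are $N$ individuals, and individual $y$ has $d_y$ *stubs* (half-ties). Put $M=\sum_y d_y=zN$ and $D=\max_y d_y$.

The stubs are divided into classes $H_1,\dots,H_K$. Each class $k$ has a partner class $\bar k$ of the same size, with $\bar{\bar k}=k$, and $|H_k|$ is even if $\bar k=k$. The stubs of $H_k$ are paired with those of $H_{\bar k}$ uniformly at random, independently for different pairs of classes. Each pair of stubs is a tie. Loops and repeated ties are kept.

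For $K=1$ this is the configuration model. Taking a class to be the stubs that one group reserves for another gives homophily between groups [6]; see [4] for the general construction. Neither the degrees nor the classes are observed.

Take a uniform stub of $H_k$, and then a uniform other stub of its owner. Let $\Pi_{kl}$ be the probability that the second stub lies in $H_{\bar l}$.

**The surveys.** Participants receive $c\ge1$ coupons. As in [21], we index recruitment by a forest. Survey $i\in\{1,2\}$ has a *plan* $T_i$, a rooted forest with $n_i$ nodes and at most $c$ children per node. It lists the referrals that would occur if no coupon were wasted. Its nodes are ordered in time, with roots first and parents before children.

The seeds occupy the roots. A participant at a node with $k$ children chooses $k$ of her stubs uniformly without replacement, excluding the *entry stub* through which she was recruited. She passes a coupon along each chosen stub. If the recipient is already enrolled in this survey, the coupon is wasted and that branch of the plan is lost. Otherwise the recipient is enrolled.

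Choices are independent between participants and between surveys. Plans and seeds are fixed before the stubs are paired. Random plans independent of the network are covered by conditioning.

Let $n=\max(n_1,n_2)$, and let $h$ be the largest depth of a node in either plan. We let $N\to\infty$ with $c$, $K$, an integer $m$ and a constant $\kappa>0$ fixed, and assume the following.

- **(A1)** All degrees are at least an integer $\delta\ge c+2$, and $\delta\ge\kappa z$.
- **(A2)** Every class has at least $\kappa M$ stubs, and every entry of $\Pi^m$ is at least $\kappa$.
- **(A3)** The seeds of the two surveys are distinct and bounded in number. At least $\kappa n_i$ nodes of $T_i$ have $c+1$ neighbours.
- **(A4)** $nhD/M\to0$.

Condition (A2) allows homophily of any fixed strength. For comparable degrees and $O(\log N)$ waves, (A4) holds when $n=o(N/\log N)$.

### 2.2 Recapturing stars

Write $(d)_j=d(d-1)\cdots(d-j+1)$. Let $\Gamma_i(y)$ consist of the recruiter and the recruits of $y$ in survey $i$; it is empty if $y$ was not enrolled. A *$j$-star* of survey $i$ is an individual $y$ together with an ordered list of $j$ distinct members of $\Gamma_i(y)$. For $1\le j\le c+1$ put

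$$
A_{ij}=\sum_y\big(|\Gamma_i(y)|\big)_j,\qquad X_j=\sum_y\big(|\Gamma_1(y)\cap\Gamma_2(y)|\big)_j,\qquad U_j=\frac{X_j}{A_{1j}A_{2j}}. \tag{1}
$$

Thus $A_{ij}$ counts the stars caught in survey $i$, and $X_j$ counts those caught twice. The quantity $1/U_j$ is the Lincoln-Petersen estimator applied to stars.

To see what $U_j$ measures, suppose for the moment that entry stubs are uniform, as they are for a non-backtracking walk in equilibrium [16]. A star then falls on a given list of $j$ stubs of $y$ with probability $\psi_j(y)=d_y/(M(d_y)_j)$. Two independent stars coincide with probability

$$
u_j=\sum_y\frac{d_y}{M}\,\psi_j(y)=\frac1{M^2}\sum_y\frac{d_y^2}{(d_y)_j}. \tag{2}
$$

The case $j=0$ gives the familiar bias of the naive estimator. Each shared tie removes one power of the degree, so that $u_1=1/M$ and $M^2u_2=\sum_y d_y/(d_y-1)$. Larger stars can be used to correct the factor $d_y/(d_y-1)$. For weights $w=(w_2,\dots,w_{c+1})$ we therefore define

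$$
\hat N_w=\frac{1}{U_1^2}\sum_{j=2}^{c+1}w_jU_j,\qquad \phi_w(d)=\sum_{j=2}^{c+1}w_j\frac{d^2}{(d)_j}, \tag{3}
$$

with any convention when a denominator vanishes. The best weights are those attaining

$$
\varepsilon(c,\delta)=\min_w\ \sup_{d\in\{\delta,\delta+1,\dots\}}|1-\phi_w(d)|. \tag{4}
$$

### 2.3 Convergence and robustness of $\hat N_w$

**Theorem 1.** *Assume (A1)–(A4) and $n_1n_2/(Nz^2)\to\infty$. For every fixed $w$,*

$$
\frac{\hat N_w}{N}-\frac1N\sum_y\phi_w(d_y)\overset{P}{\longrightarrow}0 .
$$

*In particular:*

*(a) If $\delta\to\infty$, then $U_2/(NU_1^2)\overset{P}{\longrightarrow}1$.*

*(b) If $\delta$ is fixed and $w$ attains (4), then $\mathbb P(|\hat N_w/N-1|>\varepsilon)\to0$ for every $\varepsilon>\varepsilon(c,\delta)$.*

The proof is in section 5.2.

**Remark 1.** The weights do not depend on the degree distribution, the homophily or the seeds. The theorem holds along every sequence satisfying its hypotheses, so the convergence is uniform in all three.

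**Remark 2.** Let $x_y\in[0,1]$ be a fixed trait, such as HIV status or membership of a service list. Multiply the term of $y$ in $X_j$ by $x_y$ for $j\ge2$. Our proof shows that (3) then equals $\sum_y x_y\phi_w(d_y)+o_P(N)$. Hence prevalences, and with them the multiplier method, are also available without degrees.

### 2.4 Limits on all estimators

Fix $\eta\in(0,1)$. For each $N_0$, take an integer $\delta\ge c+2$ and two plans with a bounded number of roots and $n\le N_0^{1-\eta}$. Let $\mathcal P_\Lambda$ be the family of one-class models with $N_0/\Lambda\le N\le\Lambda N_0$, degrees in $[\delta,\Lambda\delta]$, and any distinct seeds.

An estimator $\hat N$ may use the plans, the recruitment forests, the order of recruitment and the destinations of wasted coupons. It also knows which participants in the two surveys are the same person. Identifiers carry no other information.

**Theorem 2.** *(a) Let $\delta$ be fixed and $0<\varepsilon<\varepsilon(c,\delta)$. There is a $\Lambda$ such that every estimator satisfies*

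$$
\liminf_{N_0\to\infty}\ \sup_{\mathcal P_\Lambda}\ \mathbb P\big(|\hat N/N-1|>\varepsilon\big)\ge\tfrac12 .
$$

*(b) Let $\delta$ be fixed or vary with $N_0$, and let $A>1$. There is a $\Lambda$ such that, if $n_1n_2=O(N_0\delta^2)$, every estimator satisfies*

$$
\liminf_{N_0\to\infty}\ \sup_{\mathcal P_\Lambda}\ \mathbb P\big(\hat N/N\notin[1/A,A]\big)>0 .
$$

*If $n_1n_2=o(N_0\delta^2)$, this limit is at least $1/2$.*

The proof is in section 5.3.

**Remark 3.** For plans satisfying (A3) with $N^{o(1)}$ waves and at most $N^{1-\eta}$ nodes, theorems 1 and 2 match. The threshold is $n_1n_2\asymp Nz^2$, and for fixed $\delta$ the best worst-case error above it is exactly $\varepsilon(c,\delta)$. With known and comparable degrees, samples of order $\sqrt N$ suffice [12]. Doing without degrees therefore costs a factor $z$ in each sample size.

## 3 Evaluation of the residual error

**Theorem 3.** *For $\delta\ge c+2$,*

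$$
0<\varepsilon(c,\delta)\le\frac{2}{4^c\binom{\delta-1}{c}},
$$

*and $\varepsilon(c,\delta)\sim2\,c!/(4\delta)^c$ as $\delta\to\infty$. Moreover $\varepsilon(3,5)=1/314$, attained by*

$$
\hat N=\frac{313\,U_2-260\,U_3+154\,U_4}{314\,U_1^2}. \tag{5}
$$

The proof is in section 5.4.

For example, suppose half the population has degree 5 and half has degree 50. By (2), the naive estimator targets $1/u_0\approx0.60N$. By theorem 1, $U_2/U_1^2$ is asymptotically about $1.135N$, and (5) is asymptotically about $1.0015N$.

## 4 Discussion

In RDS, the hidden quantity that determines how easily a person is caught also determines how often her recruitment partners repeat. This is why the recruitment forests overcome the non-identifiability of [18], up to the small error in theorem 3. The estimator needs only coupon records and the linkage between surveys that any capture-recapture study requires. Since it ignores reported degrees, it can also be used as a check on estimators that rely on them.

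The main cost is sample size. With $N=10^4$ and $z=10$, two samples of 1000 only reach $n_1n_2=Nz^2$. Theorem 2 shows that a different analysis of the same data cannot remove this cost. Our results are asymptotic, and we have not evaluated the estimator on simulated or field data.

Theorem 1 assumes a network that is stable between the surveys, has few short cycles, and has no individuals of very low degree. It also assumes uniform choice among contacts, and numbers of referrals that do not depend on the participant's characteristics. We make no claim when these assumptions fail. The lower bounds carry over to any larger model. They do not cover samples of size proportional to $N$, or designs that deliberately re-contact earlier participants.

## 5 Appendix

Throughout, $C$ denotes constants that do not depend on the population size.

### 5.1 Exploring the network

Let wasted coupons continue to be passed on fictitiously, with independent choices at every node. Every node of a plan then has an individual, and a stub for each of its edges. This does not affect the enrolled nodes, and it lets us generate a few paths of a plan without generating the rest. Call an outcome on a set of nodes *injective* if distinct nodes have distinct individuals. The outcome on the enrolled nodes of a survey is always injective.

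In sections 5.1 and 5.2 the hypotheses of theorem 1 are in force. Since $h\le n$, (A4) gives $h^2D/M\to0$.

Let $F$ be a set of $O(h)$ ties that can occur together. In the *$F$-walk*, stubs are chosen as in a survey, but the pairing is replaced by the following rule, applied independently at each step.

- A stub paired in $F$ leads to its partner. This is an *old* step.
- Any other stub of $H_k$ leads to a uniform stub of $H_{\bar k}$ that is unpaired in $F$. This is a *new* step.

Let $G$ be the transition matrix of this rule. Let $B$ be the matrix that moves a stub to a uniform other stub of its owner. Both are symmetric and stochastic.

**Lemma 1.** *Condition on the network containing $F$. On a forest of $O(h)$ nodes, started from given seeds or a given exit stub, each injective outcome has $1+o(1)$ times its probability under the $F$-walk.*

*Proof.* In an injective outcome the new steps use disjoint pairs of stubs. Revealed one at a time, each has probability $1/(|H_k|-O(h))$ in both processes, where $k$ is its class. All other factors agree. The ratio is therefore $1+O(h^2/M)$. ∎

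Starting from exit stub $e$, the entry stub after $t$ steps has law $Q_t(e,\cdot)$, where $Q_t=G(BG)^{t-1}$ is symmetric. Write $Q_t=S_t+R_t$, where $S_t$ is the contribution of paths with only old steps. Put $\theta=c/(c+1)$.

**Lemma 2.** *(a) $R_t(e,f)\le C/M$ for all $t,e,f$.*

*(b) Suppose no individual has more than $c+1$ stubs paired in $F$. Then the row sums of $S_t$ are at most $\theta^{t-1}$. For any $L\to\infty$ we have $R_t(e,f)=(1+o(1))/M$, uniformly in $t\ge L$, $e$, $f$ and $F$.*

*Proof.* (a) Condition on the path up to the exit stub of its first new step. The next entry stub has mass function at most $C/M$, by (A2). Doubly stochastic matrices preserve this bound.

(b) After an old step the entry stub is paired, so at most $c$ of the at least $c+1$ other stubs are paired. This proves the first claim.

Let $\xi_t=\max_e\sum_f|Q_t(e,f)-1/M|$, which is nonincreasing in $t$. A new step occurs among the first $t$ with probability at least $1-\theta^{t-1}$. After it, each exit stub has mass function at most $C/M$, and so is paired in $F$ with probability $O(h/M)$. From an unpaired stub, the rules for $F$ and for $\emptyset$ differ by $O(h/M)$ in total variation. Thus the first new step and the next $t$ steps can be coupled to the $\emptyset$-walk, with failure probability $O(th/M)$.

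In the $\emptyset$-walk, each entry stub is uniform within its class, and the classes form a Markov chain with matrix $\Pi$ and stationary law $|H_k|/M$. By (A2),

$$
\xi_{2t}\le2\theta^{t-1}+2(1-\kappa)^{\lfloor t/m\rfloor}+O(th/M).
$$

By monotonicity, $\xi_t\to0$ whenever $t$ and $N$ both tend to infinity.

Now let $t\ge L$ and $s=\lfloor t/2\rfloor$. We have

$$
R_t=R_sBQ_{t-s}+S_sBR_{t-s}.
$$

The entries of the second term are at most $C\theta^{s-1}/M$. Each row of $R_sB$ has entries at most $C/M$ and total mass $1-o(1)$. By the symmetry of $Q_{t-s}$, each entry of the first term is $(1-o(1))/M+O(\xi_{t-s}/M)$. ∎

Let $T'$ be a subtree of a plan and $\tau$ a node of $T'$. The walk *restarted at $\tau$* puts individual $y$ at $\tau$ with probability $d_y/M$, gives the edges at $\tau$ distinct uniform stubs, and runs the $F$-walk outward from $\tau$ along $T'$.

**Lemma 3.** *Suppose $T'$ contains no root, and no seed of the survey is an endpoint of a tie in $F$. Then the law of the $F$-walk on $T'$ is at most $C$ times the law of the walk restarted at any node of $T'$.*

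*Proof.* Steps from seeds are new. By lemma 2(a), the entry stub of the top node of $T'$ has mass function at most $C/M$. If that stub were uniform, an outcome would have probability

$$
\frac1M\prod_{\sigma\in T'}\frac{d_{y_\sigma}}{(d_{y_\sigma})_{t_\sigma}}\prod_{\text{edges}}G(e,f).
$$

Here $y_\sigma$ is the individual at $\sigma$, $t_\sigma$ is the degree of $\sigma$ in $T'$, and $e,f$ are the two stubs of an edge. Since $G$ is symmetric, this is also the probability of the outcome under the walk restarted at any node. ∎

### 5.2 Proof of theorem 1

Fix numbers $x_y\in[0,1]$. Define $X_j(x)$ and $u_j(x)$ by multiplying the term of $y$ in $X_j$ and $u_j$ by $x_y$, and put $U_j(x)=X_j(x)/(A_{1j}A_{2j})$.

**Lemma 4.** *For $1\le j\le c+1$,*

$$
U_j(x)=u_j(x)+o_P(u_j)+O_P\Big(\sqrt{u_j/(n_1n_2)}\Big).
$$

*Proof.* Write $u=u_j$, $v=u_j(x)$ and $\psi=\psi_j$. Jensen's inequality gives $u\ge1/(Nz^j)$, and (A1) gives $\psi(y)\le C/(Nz^j)$. Hence

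$$
u\asymp\frac1{Nz^j},\qquad \psi(y)\le Cu. \tag{6}
$$

The sample-size condition and (A4) imply $\min(n_1,n_2)\to\infty$. They also imply $D^2=o(M)$, because eventually $n^2\ge M$. Choose $L\to\infty$ with $(c+1)^{2L}=o(\min(n_1,n_2))$.

Let $s_i$ be the number of $j$-stars in the plan $T_i$. By (A3), $s_i\asymp n_i$. We write $\alpha$ for a star of $T_1$, with centre $\sigma$, and $\beta$ for a star of $T_2$, with centre $\tau$. Let $T_\alpha$ be the union of $\alpha$ and the path from $\sigma$ to its root, and define $T_\beta$ likewise.

The *position* of a star is its central individual together with its ordered list of $j$ stubs. If the entry stub at the centre is uniform, each position at $y$ has probability $\psi(y)$. Bounds on the law of the entry stub therefore give proportional bounds on positions.

Put $Y_{\alpha\beta}=x_y$ if all of the following hold, and $Y_{\alpha\beta}=0$ otherwise:

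- all nodes of $T_\alpha$ and $T_\beta$ are enrolled;
- $T_\alpha$ contains no seed of survey 2;
- $\alpha$ and $\beta$ have the same position, with central individual $y$.

Note that $Y_{\alpha\beta}=0$ if $\beta$ contains a root. Let $Z=\sum_{\alpha,\beta}Y_{\alpha\beta}$.

*Step 1: the mean.* Let $\sigma$ and $\tau$ have depth at least $L$. Under the $\emptyset$-walk, with probability $1-O(h^2D/M)$, the outcome on $T_\alpha$ is injective and contains no seed except at its root. Fix such an outcome. Let $F$ be its set of ties and $y$ the individual at $\sigma$.

By lemma 2(b), the $F$-walk puts $\beta$ in the position of $\alpha$ with probability $(1+o(1))\psi(y)$. Follow the path from $\tau$ back to the child of the root. Discard the outcomes in which a new step reaches a seed, an individual of $T_\alpha$, or an individual already met on this path. By lemma 3, restarted at $\tau$, we lose probability $O(h^2D/M)\psi(y)$.

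In each remaining outcome, the path runs along $F$ for some number of steps and then leaves it permanently. The outcome on $T_\beta$ is therefore injective. The ties of $T_\alpha$ and $T_\beta$ together form a tree $F'$, whose only seeds are the two roots. By lemma 1, these outcomes have the same probabilities in the actual network, up to a factor $1+o(1)$.

Condition on one such outcome. If some node of $T_\alpha$ is not enrolled, take one closest to the root. Its individual is held by an enrolled node $\rho\notin T_\alpha$. Consider the path to $\rho$ from the point where it leaves $T_\alpha$, or the whole path if $\rho$ descends from another root.

This path is injective, and it contains a step that is new relative to $F'$. Indeed, the other seeds lie outside $F'$, and a non-backtracking path in the tree $F'$ cannot return to a subtree it has left. By lemmas 1 and 2(a), the path ends at an individual of $T_\alpha$ in this way with probability $O(hD/M)$. Summing over $\rho$, all of $T_\alpha$ is enrolled with conditional probability $1-O(nhD/M)$. The same argument applies to $T_\beta$.

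Under the $\emptyset$-walk, $y$ has law $(1+o(1))d_y/M$. Using (6), we obtain $\mathbb EY_{\alpha\beta}\ge v-o(u)$. Only $o(s_i)$ stars have a centre of depth less than $L$, so

$$
\mathbb EZ\ge s_1s_2\,(v-o(u)). \tag{7}
$$

*Step 2: the second moment.* Take two pairs $(\alpha,\beta)$ and $(\alpha',\beta')$, with centres $\sigma,\tau$ and $\sigma',\tau'$. We may assume that $\beta$ and $\beta'$ contain no root. If $Y_{\alpha\beta}Y_{\alpha'\beta'}\ne0$, the outcomes on $T_\alpha\cup T_{\alpha'}$ and on $T_\beta\cup T_{\beta'}$ are injective, and the first contains no seed of survey 2.

Fix the first outcome, with central individuals $y,y'$ and ties $F$. Then $F$ is a forest of maximum degree at most $c+1$. By lemma 1, it suffices to bound the probability, under the $F$-walk, that $\beta$ and $\beta'$ take the positions of $\alpha$ and $\alpha'$. We split this event into two parts.

(i) *The nodes $\tau$ and $\tau'$ are joined by a path of $r\ge0$ steps, all old.* The image of this path is the unique path in $F$ from $y$ to $y'$. Hence $\sigma$ and $\sigma'$ are also at distance $r$. Restart the walk at $\tau$. Every step after the first requires a prescribed exit stub, so the probability is at most $Cu(c+1)^{-r}$.

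The plan $T_i$ has at most $2(r+1)c^{r/2}n_i$ ordered pairs of nodes at distance $r$. To see this, choose the node farther from the common ancestor, then the ancestor, and then descend at most $r/2$ steps. Part (i) therefore contributes at most

$$
Cn_1n_2u\sum_{r\ge0}(r+1)^2\theta^r=O(s_1s_2u)
$$

to $\mathbb EZ^2$.

(ii) *The rest of the event.* Call two nodes *separated* if both have depth at least $L$ and their distance is at least $2L$, possibly infinite. We claim that part (ii) always has probability at most $C\psi(y)\psi(y')$, and at most $(1+o(1))\psi(y)\psi(y')$ if $\tau$ and $\tau'$ are separated.

Suppose first that the paths from the roots to $\tau$ and $\tau'$ share no node except possibly a root. Given the exit stubs at the seeds, the two branches are independent and begin with new steps. Both bounds follow from lemma 2.

Otherwise let $\mu$ be the last common ancestor, which is not a root. By symmetry, assume that $\tau'$ is at least as far from $\mu$ as $\tau$ is, and call its distance from $\mu$ $b$. Restart the walk at $\tau'$. The path to $\tau$ contains a new step, so lemma 2(a) gives the bound $C\psi(y)\psi(y')$. If the first $b$ steps from $\tau'$ are also required to be old, lemma 2(b) gives an extra factor $\theta^{b-1}$. For separated nodes $b\ge L$, so this factor is $o(1)$.

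It remains to treat separated nodes when some step between $\mu$ and $\tau'$ is new. Generate the walk from the seed to $\tau$ first. It puts $\beta$ in position with probability $(1+o(1))\psi(y)$. Whatever the exit stub at $\mu$ towards $\tau'$, the kernel $R_b$ then puts $\beta'$ in position with probability $(1+o(1))\psi(y')$. This proves the claim.

If $\sigma$ and $\sigma'$ are separated, the same forward argument for the $\emptyset$-walk shows that $(y,y')$ has law $(1+o(1))d_yd_{y'}/M^2$. Thus part (ii) contributes at most $(1+o(1))v^2$ when both pairs of centres are separated. The other quadruples form a fraction $o(1)$ of the total, and each contributes at most $Cu^2$. Combining both parts with (7) gives

$$
\mathbb E(Z-s_1s_2v)^2\le o\big((s_1s_2u)^2\big)+Cs_1s_2u. \tag{8}
$$

*Step 3: the observed counts.* Apply the enrolment argument of step 1 to a single star. Each star of either plan is fully enrolled with probability $1-o(1)$. Since $A_{ij}\le s_i$, it follows that $A_{ij}/s_i\to1$ in probability.

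By lemmas 1 and 2(a), survey 1 enrols a seed of survey 2 with probability $O(nD/M)=o(1)$. Outside this event, $X_j(x)-Z$ comes only from pairs of stars that have the same individuals but use different, parallel ties.

To bound these pairs, let $F$ be the ties of $T_\alpha$ and restart the walk at $\tau$. The centre is $y$ with probability $d_y/M$. Each edge of $\beta$ in turn reaches its prescribed individual by an old step with probability at most $C/d_y$, and by a new step with probability at most $CD/M=o(1/d_y)$. At least one step must be new. Each pair therefore has probability $o(u)$, and $X_j(x)=Z+o_P(s_1s_2u)$. The lemma follows from (8). ∎

By lemma 4, $U_1=(1+o_P(1))/M$. For $j\ge2$, (6) gives $u_j\le C/(Nz^2)=CN/M^2$. Since $n_1n_2\gg Nz^2$, lemma 4 gives $U_j(x)=u_j(x)+o_P(N/M^2)$. Therefore

$$
\frac1{U_1^2}\sum_{j=2}^{c+1}w_jU_j(x)=\sum_yx_y\phi_w(d_y)+o_P(N).
$$

This proves remark 2, and the case $x\equiv1$ is the convergence in theorem 1. Part (a) follows by taking $\phi_w(d)=d/(d-1)$, and part (b) follows from (4). ∎

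### 5.3 Proof of theorem 2

We construct two random populations of different sizes whose surveys cannot be told apart. Fix an integer $\ell>1/\eta$, and put $t_0=2c+\ell$ and $p_0=t_0+c+\ell$. The degrees will be $qk$ with $k\in\mathcal K$, and we match the functions in a linear space $\mathcal L$:

| | $q$ | $\mathcal K$ | $\mathcal L$ is spanned by |
|---|---|---|---|
| part (a) | $1$ | $\{\delta,\dots,k^*\}$ | $k^p/(k-1)_c$, for $1\le p\le p_0$ |
| part (b) | $\delta$ | $\{1,\dots,k^*\}$ | $k^p$, for $1\le p\le p_0$ |

Here $k^*\ge2t_0$ is a large constant. In both cases $\mathcal L$ contains $k,k^2,\dots,k^\ell$.

*Step 1: two populations.* Let $\varepsilon^*=\min_{\phi\in\mathcal L}\max_{k\in\mathcal K}|1-\phi(k)|$, which is nondecreasing in $k^*$. As $k^*\to\infty$, the minimizers are bounded on a fixed set of $p_0$ points, so a subsequence converges in $\mathcal L$. Its limit $\phi$ satisfies $|1-\phi(k)|\le\lim\varepsilon^*$ for all $k\ge\min\mathcal K$.

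In case (a), the bounded elements of $\mathcal L$ are exactly the functions $\phi_w$, so $\varepsilon^*\to\varepsilon(c,\delta)$. In case (b), the only bounded element is $0$, so $\varepsilon^*\to1$.

By linear programming duality, there is a vector $\nu$ on $\mathcal K$, orthogonal to $\mathcal L$, with $\sum|\nu_k|=1$ and $\sum\nu_k=\varepsilon^*$. Put $b_k=\nu_k^++\zeta$ and $b'_k=\nu_k^-+\zeta$, where $\zeta>0$. Then

$$
\sum_kb_k\phi(k)=\sum_kb'_k\phi(k)\qquad\text{for all }\phi\in\mathcal L. \tag{9}
$$

Taking $k^*$ large and then $\zeta$ small, we make $\sum b_k/\sum b'_k$ exceed $(1+\varepsilon)/(1-\varepsilon)$ in case (a), and exceed $A^2$ in case (b).

Let $m_0$ be an even integer within 1 of $N_0\sum kb_k=N_0\sum kb'_k$. Take independent Poisson variables $N_k$ with means $N_0b_k$, and put $W=\sum kN_k$. The first population has $N_k$ individuals of degree $qk$, conditioned on $W=m_0$. The second is defined in the same way from $b'$. Both have $M=qm_0$, and both satisfy the size and degree bounds of $\mathcal P_\Lambda$ for a suitable constant $\Lambda$.

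The seeds are the owners of independent uniform stubs. We treat these stubs as their entry stubs, which does not change the law of their choices. The seeds are distinct with probability $1-o(1)$.

We will need a local limit theorem. Let $W_\vartheta$ be defined like $W$, but with means $N_0b_ke^{-\vartheta k}$, where $\vartheta=o(1)$. Since $\mathcal K$ contains two consecutive integers, the characteristic function of $W_\vartheta$ has modulus at most $e^{-N_0s^2/C}$ for $|s|\le\pi$. Fourier inversion gives

$$
\mathbb P(W_\vartheta=r)\sim\Big(2\pi N_0\sum_kk^2b_k\Big)^{-1/2}\qquad\text{for integers }r=\mathbb EW_\vartheta+o(\sqrt{N_0}). \tag{10}
$$

It also gives $\mathbb P(W_\vartheta=r)\le C/\sqrt{N_0}$ for all $r$. By (9), the right side of (10) is the same for $b'$.

In particular, the conditioning event has probability of order $N_0^{-1/2}$. Poisson tail bounds then show that $N/N_0$ tends in probability to $\sum b_k$ in the first population and to $\sum b'_k$ in the second.

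*Step 2: the likelihood.* Let the *record* $\omega$ consist of the seeds and all coupons passed by enrolled participants, together with all coincidences among the individuals and stubs involved. Individuals and stubs are labelled by first appearance. Every estimator is a function of $\omega$. We consider only records with distinct seeds.

For an individual $v$ of the record, let $t_v$ be the number of her stubs that appear. Let $c_{iv}$ be the number of coupons she passes in survey $i$, taken as $0$ if she is not enrolled in it. She is enrolled in at least one survey, so $t_v>\max(c_{1v},c_{2v})$. Put

$$
f_v(d)=\frac{(d)_{t_v}}{(d-1)_{c_{1v}}(d-1)_{c_{2v}}}.
$$

The numerator counts the ways to choose her stubs, and the denominator accounts for the probability of her choices.

Given the degrees, $\omega$ has probability $\gamma(\omega)\sum\prod_vf_v(d_{y_v})$, where the sum is over assignments of distinct individuals $y_v$. The factor $\gamma(\omega)$ is the probability of the seed stubs and of the ties. It depends on the population only through $M$. The factorial moment formula for Poisson variables now gives

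$$
\mathbb P_b(\omega)=\frac{\gamma(\omega)}{\mathbb P(W=m_0)}\sum_{(k_v)}\ \prod_vN_0b_{k_v}f_v(qk_v)\cdot\mathbb P\Big(W=m_0-\sum_vk_v\Big). \tag{11}
$$

There are at most $2n$ seed draws and new pairings. Each hits a given individual with conditional probability at most $C/N_0$. So the probability that someone is hit $\ell$ times is $O(N_0^{1-\ell\eta})=o(1)$. Every stub in the record was either hit in this way or chosen as an exit. Hence $\max_vt_v\le t_0$ with probability $1-o(1)$, and we restrict attention to such records.

Put $g_v=\sum_kb_kf_v(qk)e^{-\vartheta k}$. Let $V_v$ be independent variables, independent of $W_\vartheta$, with $\mathbb P(V_v=k)=b_kf_v(qk)e^{-\vartheta k}/g_v$. Exponential tilting turns (11) into

$$
\mathbb P_b(\omega)=\gamma(\omega)\,e^{\vartheta m_0}\exp\Big(N_0\sum_kb_k(e^{-\vartheta k}-1)\Big)\prod_v(N_0g_v)\cdot\frac{\mathbb P(W_\vartheta+\sum_vV_v=m_0)}{\mathbb P(W=m_0)}. \tag{12}
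$$

Choose $\vartheta$ so that $\mathbb E(W_\vartheta+\sum V_v)=m_0$. Since $0\le\sum V_v\le2nk^*$, continuity gives a solution with $\vartheta=O(n/N_0)$. In particular $N_0|\vartheta|^\ell\to0$. We use the same $\vartheta$ in the formula for $b'$, whose terms we mark with primes.

*Step 3: comparing the likelihoods.* Expand $e^{-\vartheta k}$ to order $\ell-1$ and apply (9). The exponents in (12) for $b$ and $b'$ differ by $O(N_0|\vartheta|^\ell)=o(1)$.

Put $e_v=t_v-c_{1v}-c_{2v}$. Then $f_v(qk)\le Cq^{e_v}$ on $\mathcal K$, and $f_v(qk^*)\ge q^{e_v}/C$. Thus $g_v\asymp g'_v\asymp q^{e_v}$.

Cancelling the longer falling factorial in the denominator shows that

$$
f_v(d)=\frac{d\,P_v(d)}{(d-1)_{\min(c_{1v},c_{2v})}}
$$

for a polynomial $P_v$ of degree less than $t_0$. In case (a), it follows that $k^pf_v(k)\in\mathcal L$ for $0\le p\le\ell$.

In case (b), polynomial division writes $f_v$ as a sum of two terms. The first is a polynomial without constant term, of degree at most $e_v$, and is absent if $e_v\le0$. The second is a remainder bounded by $C$ on $d\ge c+2$, and is zero unless $v$ is enrolled in both surveys.

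Define $\Delta_v=\min(1,q^{-e_v})$ if we are in case (b) and $v$ is enrolled twice, and $\Delta_v=0$ otherwise. Apply the same expansion and (9) to $g_v$ and to $g_v\mathbb EV_v$. This gives

$$
|\log(g_v/g'_v)|+|\mathbb EV_v-\mathbb EV'_v|\le C\big(|\vartheta|^\ell+\Delta_v\big).
$$

Let $\Delta=\sum_v\Delta_v$, and suppose it is bounded. Then the mean of $W'_\vartheta+\sum V'_v$ is $m_0+O(1)$. The variances of $\sum V_v$ and $\sum V'_v$ are $O(n)=o(N_0)$. Conditioning on these sums and using (10), the last fraction in (12) tends to 1 for both $b$ and $b'$. Therefore, uniformly over the records considered with bounded $\Delta$,

$$
\big|\log\big(\mathbb P_b(\omega)/\mathbb P_{b'}(\omega)\big)\big|\le C\Delta+o(1). \tag{13}
$$

*Step 4: conclusion.* In case (a), $\Delta=0$. In case (b), let $J_v$ be the number of stubs that a twice-enrolled individual uses in both enrolments, as entry or exit. Then $e_v\ge2-J_v$, so $\Delta_v\le\delta^{-\max(2-J_v,0)}$.

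Given the network, the two surveys are independent. With the fictitious continuation of section 5.1, every entry stub is exactly uniform, because the seed stubs are uniform and both $B$ and the pairing preserve the uniform law. By (2), for $j=0,1,2$, the expected number of twice-enrolled individuals with $J_v\ge j$ is at most $Cn_1n_2/(N_0\delta^j)$. Hence

$$
\mathbb E\Delta\le\frac{Cn_1n_2}{N_0\delta^2}. \tag{14}
$$

By step 1, there is a constant $a$ with the following property. Up to probability $o(1)$, an estimator misses the required accuracy on $\{\hat N\le aN_0\}$ in the first population, and on the complementary event in the second. Its two failure probabilities therefore sum to at least

$$
\sum_\omega\min\big(\mathbb P_b(\omega),\mathbb P_{b'}(\omega)\big)-o(1).
$$

By (13), (14) and Markov's inequality, this tends to 1 in case (a), and also in case (b) when $n_1n_2=o(N_0\delta^2)$. It stays bounded away from zero when $n_1n_2=O(N_0\delta^2)$. The supremum over $\mathcal P_\Lambda$ is at least the average of the two failure probabilities, up to $o(1)$. ∎

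### 5.4 Proof of theorem 3

The functions $\phi_w$ are exactly the functions $d\,P(d)/(d-1)_c$ with $P$ a polynomial of degree less than $c$. Substituting $s=1/d$, we get

$$
1-\phi_w(d)=\frac{(-1)^c\,c!\;p(s)}{\prod_{i=1}^c(1-is)},
$$

where $p$ ranges over all monic polynomials of degree $c$. The supremum in (4) is a norm of $p$, so its minimum is attained and is positive.

On $[0,1/\delta]$ the denominator lies between $(\delta-1)_c/\delta^c$ and 1. By Chebyshev's theorem, the least supremum norm of a monic polynomial of degree $c$ on this interval is $2(4\delta)^{-c}$. This gives the upper bound.

Every point of $[0,1/\delta]$ is within $\delta^{-2}$ of some $1/d$ with $d\ge\delta$. Markov's polynomial inequality gives $\|p'\|\le2c^2\delta\|p\|$ on this interval. Hence

$$
\varepsilon(c,\delta)\ge(1-2c^2/\delta)\,\frac{2\,c!}{(4\delta)^c},
$$

and the asymptotic formula follows.

For the weights in (5), put $r(d)=314(1-\phi_w(d))$. Direct expansion gives

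$$
1-r(d)=\frac{(d-6)(53d-313)}{(d-1)_3},\qquad 1+r(d)=\frac{(d-5)(d-14)(2d-27)}{(d-1)_3}.
$$

Both expressions are nonnegative at every integer $d\ge5$, so $|r(d)|\le1$. Moreover, $r$ takes the values $-1,1,-1,1$ at $d=5,6,14,\infty$. If other weights had a smaller error, the difference of the two monic cubics would alternate strictly in sign at $s=1/5,\,1/6,\,1/14,\,0$. That difference has degree at most two, so this is impossible. ∎

## References

1. J. M. Alho. Logistic regression in capture-recapture models. *Biometrics* 46 (1990).
2. A. Ben-Hamou, R. I. Oliveira and Y. Peres. Estimating graph parameters with random walks. arXiv:1709.00869.
3. Y. Berchenko, R. G. White, C. Wejnert and S. D. W. Frost. Analysis of a capture-recapture estimator for the size of populations with heterogenous catchability, and its evaluation on RDS data from rural Uganda. arXiv:1111.1714.
4. C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields* 163 (2015).
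5. F. W. Crawford, J. Wu and R. Heimer. Hidden population size estimation from respondent-driven sampling: a network approach. *J. Amer. Statist. Assoc.* 113 (2018).
6. I. E. Fellows. Respondent-driven sampling and the homophily configuration graph. *Stat. Med.* 38 (2019).
7. I. E. Fellows. Methods for improved RDS estimation. arXiv:2612.04557.
8. K. J. Gile. Improved inference for respondent-driven sampling data with application to HIV prevalence estimation. *J. Amer. Statist. Assoc.* 106 (2011).
9. M. S. Handcock, K. J. Gile and C. M. Mar. Estimating hidden population size using respondent-driven sampling data. *Electron. J. Stat.* 8 (2014).
10. D. D. Heckathorn. Respondent-driven sampling: a new approach to the study of hidden populations. *Social Problems* 44 (1997).
11. R. M. Huggins. On the statistical analysis of capture experiments. *Biometrika* 76 (1989).
12. L. Katzir, E. Liberty and O. Somekh. Estimating sizes of social networks via biased sampling. *Proc. WWW* (2011).
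13. B. Khan, H.-W. Lee, I. Fellows and K. Dombrowski. One-step estimation of networked population size: respondent-driven capture-recapture with anonymity. arXiv:1710.03953.
14. B. J. Kim and M. S. Handcock. Population size estimation using multiple respondent-driven sampling surveys. *J. Surv. Stat. Methodol.* 9 (2021).
15. M. Kurant, C. T. Butts and A. Markopoulou. Graph size estimation. arXiv:1210.0460.
16. C.-H. Lee, X. Xu and D. Y. Eun. Beyond random walk and Metropolis-Hastings samplers: why you should not backtrack for unbiased graph sampling. *Proc. SIGMETRICS* (2012).
17. S. Lee, J. Fisher, A. R. Ong, M. Elliott, K. Nurumov and J. Kim. Measuring network sizes in the context of respondent driven sampling: evidence from two independent surveys. *Survey Research Methods* 19 (2025).
18. W. A. Link. Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59 (2003).
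19. K. R. McLaughlin, L. G. Johnston, X. Jakupi, D. Gexha-Bunjaku, E. Deva and M. S. Handcock. Modeling the visibility distribution for respondent-driven sampling with application to population size estimation. *Ann. Appl. Stat.* 18 (2024).
20. H. L. Mills, S. Johnson, M. Hickman, N. S. Jones and C. Colijn. Errors in reported degrees and respondent driven sampling: implications for bias. *Drug Alcohol Depend.* 142 (2014).
21. K. Rohe. A critical threshold for design effects in network sampling. *Ann. Statist.* 47 (2019).
22. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47 (2019).
23. M. Yauck. Population size estimation for respondent-driven sampling and capture-recapture: a unifying framework. arXiv:2208.05426.
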